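\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\BSR}{BSR}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{The Rational SOS Rank of Biquadratic Forms and the Barvinok--Pataki Bound over $\Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOS rank of a biquadratic form is the least number of squares of bilinear forms that add up to it. Over the reals, its maximum $\BSR(m,n)$ is at most $mn/\sqrt2+O(m+n)$. This follows from the Barvinok--Pataki theorem: $D$ linear equations with a positive semidefinite solution have one of rank at most $\sqrt{2D}$. We determine the asymptotic form of this theorem over the rationals. If $D$ rational linear equations have a rational positive semidefinite solution, then they have one of rank at most $\sqrt{8D/3}+O(D^{1/4})$, and the constant $8/3$ cannot be lowered. Hence an $m\times n$ biquadratic form that is a sum of squares over $\Q$ is a sum of $\sqrt{2/3}\,mn+O(m+n)$ rational squares. In the other direction, we combine degenerate edges with Galois conjugation to construct such forms that need $(0.7077-o(1))mn$ rational squares as $\min(m,n)\to\infty$. Since $0.7077>1/\sqrt2$, the maximum rational SOS rank exceeds $\BSR(m,n)$ by a constant factor once both $m$ and $n$ are large.
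\end{abstract}

\section{Introduction}

An $m\times n$ biquadratic form $P(\bx,\by)$ is a polynomial that is homogeneous of degree two in each of $\bx=(x_1,\dots,x_m)$ and $\by=(y_1,\dots,y_n)$. Writing $P$ as a sum of squares (SOS) of bilinear forms certifies that it is nonnegative. The least number of squares in such a certificate is the \emph{SOS rank} $\sos(P)$. It equals the least rank of a positive semidefinite (PSD) Gram matrix of $P$. We write
\[
\BSR(m,n)=\max\{\sos(P): P\text{ is a real } m\times n \text{ SOS biquadratic form}\}.
\]

Lower bounds on $\BSR(m,n)$ have come from quadratic persistence \cite{BSSV22}, from Zarankiewicz-type graphs \cite{CQX26,QCX26}, and from the orthogonality method \cite{XCQ26}. Chen \cite{Chen26} applied the last of these to a form with a \emph{degenerate} edge, whose cells lie in a single column, and obtained $\BSR(5,4)\ge12$. Xu and Qi \cite{XQ26} have since proved $\BSR(5,4)=13$ and $\BSR(m,4)=8m/3+O(\log\log m)$. For three columns and for the $5\times5$ case, see \cite{PN26,PN55}.

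The basic upper bound is due to Barvinok \cite{Bar95} and Pataki \cite{Pat98}, and for sums of squares to Choi, Lam and Reznick \cite{CLR95}. If $D$ linear equations have a real PSD solution, then they have one of rank $r$ with $r(r+1)/2\le D$. A biquadratic form has $D=m(m+1)n(n+1)/4$ coefficients, so
\begin{equation}\label{eq:real}
\BSR(m,n)\le mn/\sqrt2+O(m+n),\qquad 1/\sqrt2=0.70710\ldots
\end{equation}

The two kinds of argument depend differently on the field. The proof in \cite{Chen26} determines every entry of the Gram matrix, and its form needs twelve squares over $\Q$ and over $\R$ alike. The proof of \eqref{eq:real} moves a Gram matrix until an eigenvalue vanishes, which usually happens at an irrational point (compare \cite{NRS10}). Exact computation, however, calls for rational certificates \cite{PP08}. These do not always exist, as Scheiderer \cite{Sch16} showed for forms in general. When $P$ is a sum of squares of rational bilinear forms, let $\sos_\Q(P)$ be the least number needed, and let $\BSR_\Q(m,n)$ be its maximum. The only earlier general bound we know is $mn+3$, which comes from the theory of rational quadratic forms \cite{BLOP86}. Does the Barvinok--Pataki bound survive over $\Q$?

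In this paper we show that it does not, and we find the bound that replaces it. Let $\rho(D)$ be the least rank that can be guaranteed for a rational PSD solution of $D$ rational linear equations, given that one exists. We prove
\[
\rho(D)=\sqrt{8D/3}+O(D^{1/4}).
\]
For biquadratic forms we prove
\[
0.7077\,mn-O\bigl(\sqrt{mn(m+n)}\bigr)\ \le\ \BSR_\Q(m,n)\ \le\ \sqrt{2/3}\;mn+O(m+n).
\]
The first result applies to every semidefinite feasibility problem with rational data and a rational solution. For example, fix the number $n$ of variables. A form of degree $2d$ that is SOS over $\Q$ is then a sum of $O(d^{(n-1)/2})$ rational squares, although its Gram matrices have size of order $d^{n-1}$. The second result shows that the real bound already fails for biquadratic forms. We do not determine the exact constant for $\BSR_\Q(m,n)$.

Section~2 states the result on $\rho(D)$ and reduces its upper bound to a dimension estimate, which is proved in Section~3. Section~4 constructs the biquadratic forms. Section~5 contains concluding remarks.

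\section{The Least Rank of a Rational Solution}

\begin{Def}
For $D\ge1$, let $\rho(D)$ be the least integer with the following property. For every $N$, every affine space of rational symmetric $N\times N$ matrices that has codimension at most $D$ and contains a PSD matrix also contains a PSD matrix of rank at most $\rho(D)$.
\end{Def}

\begin{Def}
A \emph{system} on a finite-dimensional $\Q$-space $E$ is a pair $(G,\cK)$, where $G$ is a positive definite symmetric bilinear form on $E$ and $\cK$ is a $\Q$-space of symmetric bilinear forms on $E$. The system is \emph{blocked} if every PSD form in $G+\cK$ is positive definite.
\end{Def}

\begin{Thm}\label{thm:main}
We have $\sqrt{8D/3}-3\le\rho(D)\le\sqrt{8D/3}+O(D^{1/4})$.
\end{Thm}

\begin{proof}
\textbf{Upper bound.}
Let $X$ be a PSD matrix of least rank $r$ in the affine space. It induces a positive definite form $G$ on $E=\Q^N/\ker X$. Let $\cK$ consist of the directions of the affine space that annihilate $\ker X$. Then $\dim\cK\ge r(r+1)/2-D$, and $(G,\cK)$ is blocked because $r$ is least. Theorem~\ref{thm:blocked} below gives $\dim\cK\le r^2/8+O(r^{3/2})$. Thus $3r^2/8\le D+O(r^{3/2})$, which is the upper bound.

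\textbf{Lower bound.}
As $M$ ranges over the rational symmetric $k\times k$ matrices, the matrices
\[
X=\begin{pmatrix}M&2I\\2I&2M\end{pmatrix}
\]
form an affine space of codimension $(3k^2+k)/2$. In the coordinates $z\pm\sqrt2z'$, the matrix $X$ becomes $\frac12(M+\sqrt2I)\oplus\frac12(M-\sqrt2I)$. So $X$ is PSD exactly when $M\succeq\sqrt2I$, as happens for $M=2I$. If such an $X$ were singular, $\sqrt2$ would be an eigenvalue of $M$. Since $M$ is rational, $-\sqrt2$ would be one too, which is impossible. Hence every PSD member has rank $2k$. Take the largest $k$ with $(3k^2+k)/2\le D$.
\end{proof}

\begin{Cor}\label{cor:sos}
A form of degree $2d$ in $n$ variables that is SOS over $\Q$ is a sum of at most $\sqrt{8D/3}+O(D^{1/4})$ rational squares, where $D=\binom{n+2d-1}{2d}$. Moreover,
\[
\BSR_\Q(m,n)\le\sqrt{2/3}\;mn+O(m+n).
\]
\end{Cor}

\begin{proof}
The Gram matrices are cut out by one equation for each coefficient of the form. A rational PSD quadratic form of rank $r$ is a sum of $r+3$ squares of rational linear forms, by the Hasse--Minkowski theorem (see \cite{BLOP86}). Apply Theorem~\ref{thm:main}.
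\end{proof}

\section{Blocked Systems in $r$ Variables}

\begin{Thm}\label{thm:blocked}
There is an absolute constant $C$ such that every blocked system $(G,\cK)$ on a space of dimension $r$ satisfies $\dim\cK\le r^2/8+Cr^{3/2}$.
\end{Thm}

We first pass from a counterexample to a system whose symmetries form an algebra of dimension at most three. We then find a family of real kernel vectors of PSD forms that fills an open part of an intersection of at most two rational quadrics. A rational point on these quadrics gives a contradiction.

Subscripts $\R$ and $\C$ denote extension of scalars, and $Kw$ denotes $K(w,\cdot)$. The \emph{radical} of $\cK$ is the common kernel of its members. For a subspace $S$ of $E$, $E_\R$ or $E_\C$, put $\cK_S=\{K:KS=0\}$, with $\cK$ extended to the same field. The \emph{cost} $c(S)$ is the codimension of $\cK_S$. For a vector $w$, the cost $c(w)$ of its span is also the codimension of
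\[
N(w)=\{u:K(u,w)=0\text{ for all }K\in\cK\}.
\]

Suppose that $\cK$ has zero radical. Its \emph{adjoint algebra} $\cA$ (see, for example, \cite{Wil09}) consists of the operators $J$ on $E$ for which there is an operator $J^*$, necessarily unique, with
\[
K(Jx,y)=K(x,J^*y)\qquad(K\in\cK,\ x,y\in E).
\]
The map $*$ is an involution of $\cA$, and we extend it linearly to $\cA_\C$. Put
\[
\cA^-=\{J:J^*=-J\},\qquad G_J(x,y)=G(Jx,y)-G(x,J^*y),\qquad \cA_0=\{J:G_J=0\}.
\]
A \emph{syzygy} at $v=(v_1,\dots,v_i)$ is a tuple $(u_1,\dots,u_i)$ with $\sum_aK(u_a,v_a)=0$ for all $K\in\cK$. Every tuple
\[
u_a=\sum_bJ_{ab}v_b,\qquad J_{ab}\in\cA,\quad J_{ab}^*=-J_{ba},
\]
is a syzygy, and we call these \emph{standard}.

The following lemma is a known fact on locally linearly dependent operators \cite{BS99}. We include the short proof.

\begin{Lem}\label{lem:free}
Let $\cS$ be a $d$-dimensional space of operators on $E_\R$ whose nonzero members have rank at least $di$. Then all $v\in E_\R^i$ in a nonempty Zariski open set are \emph{free} for $\cS$, meaning that $(J_1,\dots,J_i)\mapsto\sum_aJ_av_a$ is injective on $\cS^i$.
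\end{Lem}

\begin{proof}
Choose the $v_a$ in turn, and work in the target modulo the earlier spaces $\cS v_b$. The ranks remain at least $d$. Take $v_a$ with $\dim\cS v_a$ maximal. If $Jv_a=0$ with $J\ne0$, then $Jx\in\cS(v_a+tx)$ for all $x$ and all $t\ne0$. Maximality forces $Jx\in\cS v_a$. Hence $\rank J<d$, a contradiction.
\end{proof}

For the rest of this section, suppose that Theorem~\ref{thm:blocked} fails for a large $C$, and let $r$ be the least dimension of a counterexample. Then $r$ is large as well. All implied constants are absolute and independent of $C$. Put
\[
\theta=r/16,\qquad j=\lceil6\sqrt r\,\rceil.
\]

\begin{Lem}\label{lem:regular}
There is a blocked system $(G,\cK)$ on a space $E$ of dimension at most $r$, with $\kappa=\dim\cK>r^2/8+r$, that has the following properties.
\begin{itemize}
\item[(a)] $c(S)>\theta\dim S$ for every nonzero subspace $S\subseteq E_\C$.
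\item[(b)] $\dim\cA\le3$, and every nonzero $J\in\cA_\C$ has rank greater than $\theta$.
\item[(c)] For $J\in\cA_\C$, either $G_J=0$ or $\rank G_J>j/3$.
\item[(d)] Let $1\le i\le j$. For every $v\in E^i$ in a nonempty Zariski open set, there is a subspace $Y\subseteq E$ with $\dim Y=O(i/\sqrt r)$ such that each syzygy at $v$ is the sum of a standard syzygy and an element of $Y^i$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $(G,\cK^\circ)$ be a counterexample of dimension $r$. Each subspace $\cK\subseteq\cK^\circ$ gives a blocked system on the $G$-orthogonal complement $E(\cK)$ of its radical. We identify $E(\cK)$ with the quotient by the radical. If $\cK$ has codimension $\beta$ and its radical has dimension $s$, the minimality of $r$ gives
\begin{equation}\label{eq:stable}
\beta\ \ge\ \frac{rs}4-\frac{s^2}8+Cs\sqrt r\ \ge\ \frac{rs}8.
\end{equation}

\textbf{Property (a).}
Fix such a $\cK$. Its cost function satisfies $c(S+S')+c(S\cap S')\le c(S)+c(S')$. So there is a unique largest complex subspace $S$ minimizing $c(S)-\theta\dim S$, as in the construction of a Harder--Narasimhan filtration. This subspace is stable under all automorphisms of $\C$, hence defined over $\Q$. Call $\cK_S$ the \emph{cleaning} of $\cK$. By the choice of $S$, its radical is $S$ and it satisfies (a). Its codimension $\beta'$ in $\cK^\circ$ satisfies $\beta'\le\beta+\theta\dim S\le\beta+\beta'/2$ by \eqref{eq:stable}. Thus cleaning at most doubles the codimension. In particular, $\cK^\circ$ satisfies (a).

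\textbf{Property (b).}
Let $\cK$ satisfy (a) and have codimension $\beta\le62jr$. For $0\ne J\in\cA_\C$, choose $y$ with $J^*y\ne0$. Then $\ker J\subseteq N(J^*y)$, so $\rank J\ge c(J^*y)>\theta$.

Suppose that $\cA$ contains a four-dimensional space $\cS$. Put $k=\lfloor\theta/4\rfloor$, take a rational tuple $(v_1,\dots,v_k)$ that is free for $\cS$, and let $W$ be its span. A form in $\cK$ that annihilates $v_a$ also annihilates $\cS v_a$. Hence the radical of $\cK_W$ has dimension at least $4k$, and
\[
c(W)\le\sum_{a=1}^k\bigl(r-4(a-1)\bigr)=kr-2k^2+2k.
\]
The middle term of \eqref{eq:stable} increases with $s\le r$. Applying \eqref{eq:stable} to $\cK_W$ gives $\beta+2k\ge4Ck\sqrt r$, which is false for large $C$. So (b) holds.

\textbf{The choice of $\cK$.}
Suppose that $\cK'\subseteq\cK$ both satisfy (a) and have codimension at most $62jr$. By \eqref{eq:stable}, the radical $S$ of $\cK'$ in $E(\cK)$ has dimension $O(\sqrt r)$. Every $J\in\cA(\cK)$ preserves $S$ and induces an element of $\cA(\cK')$. This map respects $*$, and it is injective by the rank bound in (b). It replaces $G_J$ by its restriction to $E(\cK')$, so it sends $\cA_0(\cK)$ into $\cA_0(\cK')$.

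Start with $\cK=\cK^\circ$. If there is a rational $W\subseteq E(\cK)$ with $\dim W\le j$ such that the cleaning $\cK'$ of $\cK_W$ has a larger value of $\dim\cA+\dim\cA_0$, replace $\cK$ by $\cK'$. A step changes $\beta$ to at most $2(\beta+jr)$, so $\beta\le62jr$ during the first five steps. By (b), the value stays between $2$ and $6$, and there are at most four steps.

Let $\cK$ be the final space and $E=E(\cK)$. It satisfies (a) and (b), and $\kappa>r^2/8+r$ for large $C$. For every $W$ as above, the maps $\cA(\cK)\to\cA(\cK')$ and $\cA_0(\cK)\to\cA_0(\cK')$ are bijective.

\textbf{Property (c).}
The span of all $J\in\cA_\C$ with $\rank G_J\le j/3$ is defined over $\Q$ and has dimension at most three. If (c) fails, it contains a rational $J$ with $0<\rank G_J\le j$. Let $W$ be the $G$-orthogonal complement of the left kernel of $G_J$. Then $G_J$ vanishes on $E(\cK')$, so $\cA_0(\cK')$ is larger than $\cA_0(\cK)$. This is a contradiction.

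\textbf{Property (d).}
Take $v\in E^i$ at which the space of syzygies has least dimension. Let $W$ be its span, let $\cK'$ be the cleaning of $\cK_W$, and let $S\subseteq E$ be the radical of $\cK'$. By Cramer's rule, a syzygy $u$ at $v$ extends to a syzygy $u(x)$ at $v+x$ whose entries are rational functions over $\Q$, regular at $x=0$. Write $u_a(x)=u_a+\sum_bL_{ab}x_b+\cdots$. The terms of orders one and two in $\sum_aK(u_a(x),v_a+x_a)=0$ give, for all $x,y\in E$,
\begin{align}
K(u_b,x)+\sum_aK(L_{ab}x,v_a)&=0&&(K\in\cK),\label{eq:first}\\
K(L_{ab}x,y)+K(x,L_{ba}y)&=0&&(K\in\cK_W).\label{eq:second}
\end{align}
By \eqref{eq:second}, each $L_{ab}$ preserves $S$ and induces an element of $\cA(\cK')$. Hence $L_{ab}=J_{ab}+R_{ab}$, where $J_{ab}\in\cA(\cK)$, $J_{ab}^*=-J_{ba}$ and $R_{ab}E\subseteq S$. Put $u_b'=u_b-\sum_aJ_{ba}v_a$. Then \eqref{eq:first} reads
\[
K(u_b',x)=-\sum_aK(R_{ab}x,v_a).
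\]
So $u_b'$ lies in the radical $Y$ of $\{K\in\cK:K(S,W)=0\}$. Finally, (a) gives $\theta\dim Y\le c(Y)\le i\dim S=O(i\sqrt r)$.
\end{proof}

From now on $(G,\cK)$ is the system of Lemma~\ref{lem:regular}.

\begin{Lem}\label{lem:rigid}
\begin{itemize}
\item[(i)] The algebraic cone $\Delta=\{w\in E_\C:\dim N(w)>\dim\cA^-\}$ has codimension at least $\lfloor r^{1/4}\rfloor$.
\item[(ii)] Let $e$ be an operator on $E_\R$ that is self-adjoint for all forms in a subspace $\cK'\subseteq\cK_\R$ of codimension at most $16r$. Then there is $J\in\cA_\R$ such that $e-J$ and $e-J^*$ have rank $O(1)$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Apply (d) with $i=\lfloor r^{1/4}\rfloor$ and with $v$ free for $\cA_\R$. Then $Y=0$, so every syzygy at $v$ is standard. This property and freeness persist over $\C$ for every basis of the span $W_\C$ of $v$. Given $0\ne w\in W_\C$, take a basis with $v_1=w$. If $u\in N(w)$, then $(u,0,\dots,0)$ is a standard syzygy. Freeness gives $J_{ab}=0$ for $a>1$, and taking adjoints gives $J_{1b}=0$ for $b>1$. So $u\in\cA_\C^-w$. Thus $\Delta$ meets $W_\C$ only at $0$, which proves (i).

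(ii) We first find $J\in\cA_\R$ with $\rank(e-J)<4j$. If there is none, then by (b) and Lemma~\ref{lem:free} some $v\in E^j$ as in (d) is free for $\cA_\R\oplus\R e$. For a real skew-symmetric $j\times j$ matrix $\Theta$, the tuple $u_a=\sum_b\Theta_{ab}\,ev_b$ is a syzygy for $\cK'$. At most $16r$ linear conditions on $\Theta$ make it a syzygy for $\cK_\R$. By freeness we obtain at least $\binom j2-16r\ge r$ syzygies that are independent modulo the standard ones. But (d) allows only $O(\sqrt r)$. So $J$ exists.

Put $R=e-J$ and $R'=e-J^*$, with ranks $t<4j$ and $t'$. For $K\in\cK'$ we have $K(Rx,y)=K(x,R'y)$, so $K$ vanishes on $\ker R\times R'E_\R$. Therefore
\[
\theta t'\le c(R'E_\R)\le16r+tt',
\]
and $t'=O(1)$. Exchanging $R$ and $R'$ gives $t=O(1)$.
\end{proof}

We next describe $\cA_0$. Its involution is the $G$-adjoint, so it is semisimple. It has dimension at most three, so it is commutative. Its self-adjoint part $\mathcal B$ is therefore a product of totally real fields. Call the joint eigenspaces of $\mathcal B$ in $E_\R$ the \emph{blocks}. They are pairwise orthogonal for $G$ and for every $K\in\cK_\R$. A field factor of $\mathcal B$ with degree $d$ and identity element $\pi$ splits $\pi E_\R$ into $d$ blocks of equal dimension.

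Such a $\pi$ is central in $\cA$. Otherwise $\pi\cA(1-\pi)$ and its adjoint $(1-\pi)\cA\pi$ would both be nonzero, and $\dim\cA\ge4$. Put
\[
h=\dim\pi\cA^-,\qquad h_0=\dim(\pi\cA^-\cap\cA_0).
\]
If $d\ge2$, then $\pi\cA=\pi\mathcal B$ by dimension, and $h=h_0=0$. If $d=1$, then $\pi\cA_0$ is either $\Q$ or an imaginary quadratic field, and $h_0$ is $0$ or $1$ accordingly.

Let $\mathcal C$ be the set of PSD forms in $G+\cK_\R$. We use the standard dimension theory of semialgebraic sets \cite{BCR98}.

\begin{Lem}\label{lem:boundary}
There is a field factor of $\mathcal B$ such that the forms in $\mathcal C$ that are singular on each of its $d$ blocks form a set of dimension at least $\kappa-d$.
\end{Lem}

\begin{proof}
Suppose that no factor of degree one has this property. The boundary of $\mathcal C$ has dimension $\kappa-1$ and consists of singular forms. So there is a factor of degree $d\in\{2,3\}$, and it is the only one of degree greater than one. Let $\pi$ be its identity.

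Let $\mathcal O$ be the open convex set of forms in $G+\cK_\R$ that are positive definite on $\pi E_\R$. Its singular PSD members form a set of dimension at most $\kappa-2$, so their complement in $\mathcal O$ is connected and dense. The positive definite forms are open and closed in this complement, and they include $G$. By taking limits, every form in $G+\cK_\R$ that is PSD on $\pi E_\R$ lies in $\mathcal C$. In particular, no nonzero $K\in\cK_\R$ vanishes on $\pi E_\R$, because $\mathcal C$ contains no line.

The $d$ blocks have dimension $k\le r/d$, and
\[
(d-1)\frac{k(k+1)}2\le\frac{r^2}8+r<\kappa.
\]
So for each block $\sigma$ there is $K_\sigma\in\cK_\R$ that is nonzero on $\sigma$ and zero on the other $d-1$ blocks. From any positive definite member of $\mathcal C$, we can move along each $K_\sigma$ until block $\sigma$ first becomes singular. We stay in $\mathcal C$, and the forms reached fill a set of dimension at least $\kappa-d$.
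\end{proof}

We also need a consequence of Meyer's theorem \cite[Chapter~IV]{Ser73}. If the quadratic part of a rational quadratic polynomial has rank at least five, then every nonsingular real zero is a limit of rational zeros. Indeed, the homogenized form is indefinite of rank at least five. It therefore has a nonsingular rational zero, and projection from that zero gives the density.

\begin{proof}[Proof of Theorem~\ref{thm:blocked}]
Fix the factor given by Lemma~\ref{lem:boundary}, and put $r_\pi=\dim\pi E$.

\textbf{A family of kernel vectors.}
Consider the pairs $(X,w)$ with $X\in\mathcal C$ and $Xw=0$, where $w\in\pi E_\R$ has a nonzero component in each of the $d$ blocks. If $h_0=1$, the kernel of $X$ on $\pi E_\R$ is a vector space over $(\pi\cA_0)_\R\cong\C$. So in all cases the pairs form a set of dimension at least $\kappa+h_0$.

Let $F(w)=\{X\in\mathcal C:Xw=0\}$. Partition the vectors $w$ that occur into finitely many smooth semialgebraic manifolds on which $c(w)$ and $\dim F(w)$ are constant. One of them, $Z$, satisfies $\dim Z+\dim F(w)\ge\kappa+h_0$.

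Fix $w\in Z$ and a form $X_0\in F(w)$ of largest rank, and put $W_0=\ker X_0$. Then $F(w)$ is a neighborhood of $X_0$ in $X_0+\cK_{W_0}$. Hence $\dim F(w)=\kappa-c(W_0)$, and
\begin{equation}\label{eq:dimZ}
\dim Z\ \ge\ c(W_0)+h_0\ \ge\ c(w)+h_0.
\end{equation}
In particular $c(W_0)\le r$, so $\dim W_0\le15$ by (a).

\textbf{$Z$ has codimension $O(1)$ in $\pi E_\R$.}
Let $T$ be the tangent space of $Z$ at $w$, and let $N=N(w)$. At each $z\in Z$, some member of $G+\cK_\R$ annihilates $z$. Thus $X(u,z)=0$ for all $X\in\R G+\cK_\R$ and $u\in N(z)$. The spaces $N(z)$ form a smooth vector bundle over $Z$, so we may differentiate this identity at $w$. We get
\begin{equation}\label{eq:orth}
X(N,T)=0\qquad\text{for all }X\in\R G+\cK_\R\text{ with }Xw=0.
\end{equation}
Taking $X=X_0$ shows that $N\cap T\subseteq W_0$. Also $\dim N+\dim T\ge\dim E$ by \eqref{eq:dimZ}. So $E_\R=T\oplus N'\oplus N''$, with $N'\subseteq N$ and $\dim N''\le15$.

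Let $e$ be the projection onto $T$ along $N'\oplus N''$. By \eqref{eq:orth}, it is self-adjoint for every $K\in\cK_\R$ that annihilates $w$ and $N''$. Take $J$ from Lemma~\ref{lem:rigid}(ii). The form $X_0(ex,y)-X_0(x,ey)$ vanishes on $T\oplus N'$, so it has rank $O(1)$. Therefore
\[
G_J(x,y)=X_0(Jx,y)-X_0(x,J^*y)
\]
has rank $O(1)$, and (c) gives $G_J=0$. The operators $J-J^*$ and $J^2-J$ also have rank $O(1)$, so they vanish by (b). Thus $J$ is the orthogonal projection onto a sum of blocks.

Suppose that $J$ annihilates a block $\sigma\subseteq\pi E_\R$. Then $N'\cap\sigma$ has codimension $O(1)$ in $\sigma$. This subspace and all the other blocks lie in $N(w_\sigma)$, where $w_\sigma\ne0$ is the component of $w$ in $\sigma$. So $c(w_\sigma)=O(1)$, contrary to (a). Hence $\dim Z=\rank e\ge r_\pi-O(1)$.

\textbf{$Z$ fills an open part of an intersection of quadrics.}
By Lemma~\ref{lem:rigid}(i), there are $z\in Z$ and $z'\in(1-\pi)E_\R$ with $z+z'\notin\Delta$. By Lemma~\ref{lem:free}, we may also assume that $J\mapsto Jz'$ is injective on $(1-\pi)\cA_\R$. Now
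\[
N(z+z')\supseteq\bigl(N(z)\cap\pi E_\R\bigr)\oplus(1-\pi)\cA_\R^-z'.
\]
It follows that $\dim(N(z)\cap\pi E_\R)\le h$. Hence $c(w)=c(z)\ge r_\pi-h$.

For $J\in\pi\cA^-$, define $q_J(x)=G(Jx,x)$ on $\pi E$. These rational quadratic forms make up a space $\mathcal Q$ of dimension $h-h_0\le2$. They vanish on $Z$, because $q_J(x)=X(Jx,x)$ for every $X\in G+\cK_\R$. By (c), the nonzero members of $\mathcal Q_\R$ have rank greater than $j/3$. So the differentials of a basis of $\mathcal Q$ are independent outside a set of codimension at least $j/3-1$, and in particular at some point of $Z$. This gives $\dim Z\le r_\pi-h+h_0$.

Equality therefore holds throughout \eqref{eq:dimZ}. After shrinking $Z$, it is an open subset of the nonsingular real zero set of $\mathcal Q$, and
\begin{equation}\label{eq:full}
\dim F(z)=\kappa-c(z)\qquad(z\in Z).
\end{equation}

\textbf{$Z$ contains a rational point.}
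This is clear if $\mathcal Q=0$, and it follows from Meyer's theorem if $\dim\mathcal Q=1$. Suppose that $\dim\mathcal Q=2$. Then $\pi=1$ and $\cA=\Q\oplus\cA^-$, so the square of every element of $\cA^-$ is a scalar.

If $\cA$ were semisimple, it would be commutative. For nonzero $J_1,J_2\in\cA^-$, both $J_1^2\ne0$ and $J_1J_2$ would then be scalars, so $J_2$ would be a multiple of $J_1$. Hence the Jacobson radical $\mathcal N$ of $\cA$ is nonzero. It is stable under $*$ and contains no nonzero scalar. So $\mathcal N\subseteq\cA^-$, and its members have square zero. Put $\Lambda=\mathcal NE$. There are two cases.
\begin{itemize}
\item $\mathcal N$ has a basis $J_1,J_2$. Write $J_1J_2=aJ_1+bJ_2$. Multiplying by $J_1$ on the left and, separately, by $J_2$ on the right shows that $J_1J_2=0$. Likewise $J_2J_1=0$. So all of $\mathcal Q$ vanishes on $\Lambda$.
\item $\mathcal N=\Q J_2$, and $J_1,J_2$ is a basis of $\cA^-$. Then $J_1^2\ne0$, since $\cA/\mathcal N$ is commutative and semisimple. So $J_1J_2=\mu J_2$ with $\mu\ne0$. On $\Lambda$, the form $q_{J_2}$ vanishes and $q_{J_1}$ is definite.
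\end{itemize}
For $J\in\mathcal N_\R$ we have $G_J(Jx,y)=G(Jx,Jy)$. Thus in both cases (b) shows that, for every nonzero $J\in\cA_\R^-$, the form $G_J$ has rank greater than $\theta$ on $\Lambda_\R\times E_\R$. The differentials of $q_{J_1}$ and $q_{J_2}$ are therefore independent on $\Lambda_\R$ outside a set of codimension at least $\theta-1$. Choose $z_0\in Z$ outside this set.

For a rational $z_1$ close to $z_0$, the implicit function theorem gives a nonsingular common zero in $z_1+\Lambda_\R$ close to $z_0$. On this rational affine space, $q_{J_2}$ has degree one. The polynomial $q_{J_1}$ either has degree one or has a definite quadratic part. By linear algebra or by Meyer's theorem, the common zero is a limit of rational common zeros. So $Z$ contains a rational point $z$.

\textbf{Conclusion.}
The affine space $\{X\in G+\cK_\R:Xz=0\}$ is defined over $\Q$ and has dimension $\kappa-c(z)$. By \eqref{eq:full}, $F(z)$ has nonempty interior in it, and so contains a rational form. This form is PSD and singular, although $(G,\cK)$ is blocked. The contradiction proves the theorem.
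\end{proof}

\section{A Form in $m\times n$ Variables beyond the Real Bound}

The orthogonality method bounds the SOS rank by showing that the Gram matrix is unique. Such forms obey \eqref{eq:real}. Our forms will have many Gram matrices. All of them are block diagonal with four blocks, and only one block can become singular. In a rational Gram matrix that block is the Galois conjugate of another, so it stays nonsingular.

Let $\Gamma=\{0,1,2,3\}$ be the Klein four-group, with $1+2=3$. We use the parameters
\[
p=0.2623,\qquad\delta=0.12,\qquad f=1-p-\delta=0.6177,
\]
\[
g_0=1-2p-2\delta=0.2354,\qquad g_1=g_2=g_3=1-2p=0.4754,\qquad\gamma_\varphi=\delta/g_\varphi.
\]
Note that $\gamma_1<p$ and $\gamma_1<\gamma_0<f$. Fix an even integer $\ell>0$ whose products with all these numbers, and with $p/3$, are integers.

A \emph{group} of variables consists of $\ell$ variables of each \emph{class} $\xi\in\Gamma$. The \emph{degree} of a monomial is the sum in $\Gamma$ of the classes of its factors. In this section, homogeneity refers to this degree. The monomial $x_iy_k$ is the \emph{cell} in row $i$ and column $k$.

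\begin{Def}\label{def:config}
A \emph{configuration} for two groups $\bx,\by$ consists of $4p\ell^2$ arbitrary real points and, for each $\xi\in\Gamma$, of $\delta\ell^2$ real points at which all variables of classes other than $\xi$ vanish. Its space $U(\bx,\by)$ consists of the bilinear forms whose four homogeneous components vanish at all these points.
\end{Def}

A point of the first kind imposes at most four conditions, and a point of the second kind at most one. Thus $U=U_0\oplus U_1\oplus U_2\oplus U_3$ is graded, and
\begin{equation}\label{eq:dimU}
\dim U\ge(1-p-\delta/4)(4\ell)^2=0.7077\,(4\ell)^2.
\end{equation}
For any graded space $U$, we write $U^\flat=U_0\oplus U_1\oplus U_3$.

A \emph{degenerate edge} is here a set of four cells of four different degrees that lie in one row or in one column. Set the five variables of such an edge to $1$ and all others to $0$. The conditions imposed by this point say exactly that the four coefficients vanish. Similarly, a point of the second kind can remove one cell whose row and column both have class $\xi$. Call a set of cells \emph{removable} if it can be covered by $4p\ell^2$ degenerate edges together with $\delta\ell^2$ such single cells for each $\xi$. For every removable set, some configuration forces the coefficients on that set to vanish.

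The next proof splits the variables of one group into two sectors and then uses genericity. This device comes from the work of He, Li, Sun and Zhang \cite{HLSZ19} on the quantum Lov\'asz local lemma.

\begin{Lem}\label{lem:rectangle}
Let $\bx,\bx',\by,\by'$ be disjoint groups. There is a nonempty Zariski open set of configurations on the four pairs for which every element of
\[
U(\bx,\by)\,U(\bx',\by')\ \cap\ U(\bx,\by')\,U(\bx',\by)
\]
is homogeneous of degree $0$, and the same intersection formed with the spaces $U^\flat$ is zero.
\end{Lem}

\begin{proof}
A quadrilinear form $H$ lies in the intersection exactly when the following holds for each of the four pairs: the coefficient in $H$ of every monomial in the other two groups belongs to the space $U$ of that pair. These are linear equations on $H$ whose coefficients are polynomials in the points, and the solution space is graded. So it suffices to find, for each $\tau\in\Gamma$ separately, configurations that admit no nonzero solution of degree $\tau$. For $\tau=0$ we use the equations for $U^\flat$.

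Split the rows of each class of $\bx$ into two halves. In a row of class $\xi$ from the first half, remove $2p\ell$ cells of $(\bx,\by)$ in each column class, and $2\delta\ell$ further cells in column class $\xi$. Do the same in $(\bx,\by')$ for the second half. Both sets are removable, and we fix the corresponding configurations.

It remains to force the coefficient $H_i$ of each variable $x_i$ to vanish. For each $i$, this is again a Zariski open condition on the other two configurations, so we may treat each $i$ separately. By symmetry, let $x_i$ be in the first half. Adding a fixed element of $\Gamma$ to the class of every variable changes neither the degrees of cells nor Definition~\ref{def:config}. So we may assume that $x_i$ has class $0$.

Only $g_\varphi\ell$ columns of $\by$ of class $\varphi$ can occur in $H_i$. Call them \emph{active}. If a monomial of $H_i$ has a row of class $\xi$ and an active column of class $\varphi$, then its column of $\by'$ has class $\tau+\xi+\varphi$. We need removable sets in $(\bx',\by)$ and $(\bx',\by')$ such that each of these monomials contains a removed cell.

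\textbf{The case $\tau=0$.}
Since we use $U^\flat$, no column of class $2$ occurs in $H_i$. Select $4p\ell/3$ rows in each class of $\bx'$. In these rows, remove the cells in all columns of $\by'$ of class other than $2$. This takes $4p\ell^2$ edges along columns. In the other rows, remove the cells in all active columns of class other than $2$. This takes at most $3g_1(1-4p/3)\ell^2<4p\ell^2$ edges along columns.

\textbf{The case $\tau\ne0$.}
Give each row of $\bx'$ of class $\xi$ a set $\Phi\subseteq\Gamma$ according to the following table. A bracket equals $1$ if its condition holds and $0$ otherwise.
\[
\begin{array}{c|c|c}
\text{Type}&\Phi&\text{Number of rows of class }\xi\\ \hline
\mathrm I&\varnothing&(p-\gamma_1[\xi\ne0])\,\ell\\
\mathrm{II}&\Gamma\setminus\{\tau\}&\delta\ell\\
\mathrm{III}&\{\xi\}&\gamma_1\ell\\
\mathrm{IV}&\Gamma&(f-\gamma_1[\xi=0])\,\ell
\end{array}
\]
In each row, remove the cells in the active columns of class $\varphi$ for $\varphi\in\Phi$, and the cells in the columns of $\by'$ of class $\tau+\xi+\varphi$ for $\varphi\notin\Phi$. Every monomial of $H_i$ then contains a removed cell. We check that both sets are removable.

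\emph{The pair $(\bx',\by')$.} The rows of type I need $(4p-3\gamma_1)\ell^2$ edges along rows. The rows of type III meet exactly the columns of class other than $\tau$, and need $3\gamma_1\ell^2$ edges along columns. The rows of type II and class $\xi$ meet exactly the columns of class $\xi$, and give $\delta\ell^2$ single cells.

\emph{The pair $(\bx',\by)$.} In each class $\xi\ne0$, choose $\gamma_0\ell$ rows of type IV. Place $g_0\ell$ disjoint edges along each of them, running cyclically through the active columns of each class. This uses $3\delta\ell^2$ edges. From every active column of class $\varphi$, it takes $\gamma_\varphi\ell$ cells in each row class $\xi\ne0$. By the table, that column is left with
\[
(f+\delta[\varphi\ne\tau]-\gamma_\varphi)\,\ell
\]
cells in each of the four row classes, and with $\gamma_\varphi\ell$ further cells in row class $\varphi$. The further cells number $g_\varphi\gamma_\varphi\ell^2=\delta\ell^2$ for each $\varphi$, and we take them as single cells. The rest split into edges along columns. The total number of edges, divided by $\ell^2$, is
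\[
3\delta+\sum_\varphi g_\varphi\bigl(f+\delta[\varphi\ne\tau]-\gamma_\varphi\bigr)=(g_0+3g_1)(1-p)-\delta g_1-\delta<1.0488<4p.\qedhere
\]
\end{proof}

The remaining unwanted relations will be removed by the inner projection argument that underlies quadratic persistence \cite{BSSV22}.

\begin{Lem}\label{lem:kill}
Let $\cR$ be a space of real symmetric $mn\times mn$ matrices. There are at most $\sqrt{2\dim\cR}$ rational points $(\bx,\by)$ such that no nonzero member of $\cR$ annihilates $\bx\otimes\by$ at all of them.
\end{Lem}

\begin{proof}
Suppose that $\cR\ne0$, and let $t>0$ be the maximum of $\dim\cR w$ over vectors $w=\bx\otimes\by$. Such vectors span $\R^{mn}$. So there is a rational one, $w_1$, that attains this maximum and is not orthogonal to $\cR w$ for generic $w$. The space $\cR'=\{R\in\cR:Rw_1=0\}$ has codimension $t$ in $\cR$, and $\cR'w\subseteq\cR w\cap w_1^\perp$. Hence the maximum for $\cR'$ is less than $t$. Repeating this step, we lower the dimension by distinct positive integers whose sum is $\dim\cR$.
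\end{proof}

\begin{Thm}\label{thm:form}
For all positive integers $m$ and $n$,
\[
\BSR_\Q(m,n)\ge0.7077\,mn-O\bigl(\sqrt{mn(m+n)}\bigr).
\]
In particular, $\BSR_\Q(m,n)\ge\BSR(m,n)+mn/2000$ once $\min(m,n)$ is large enough.
\end{Thm}

\begin{proof}
By leaving $O(1)$ variables unused, we may assume that $4\ell$ divides $m$ and $n$.

\textbf{The variables.}
We change coordinates over $\Q(\sqrt2)$ and arrange the new variables in groups $\bx^s$ and $\by^t$. The variables of classes $0$ and $3$ are original variables. Those of classes $1$ and $2$ come in pairs $z+\sqrt2z'$ and $z-\sqrt2z'$, where $z$ and $z'$ are original variables. The word ``rational'' always refers to the original coordinates. Galois conjugation, denoted by a bar, acts on degrees by the automorphism of $\Gamma$ that exchanges $1$ and $2$.

\textbf{The space of bilinear forms.}
Choose a configuration for each pair $(\bx^s,\by^t)$, and extend its points by zero to the other groups. We require the points of the first kind, and those of the second kind with $\xi\in\{0,3\}$, to be rational. We require the points with $\xi=1$ to be defined over $\Q(\sqrt2)$, and those with $\xi=2$ to be their conjugates. Such choices are dense among all configurations. So we may assume that Lemma~\ref{lem:rectangle} applies to $\bx^s,\bx^{s'},\by^t,\by^{t'}$ whenever $s\ne s'$ and $t\ne t'$.

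We regard Gram matrices as elements of the symmetric square of the space of bilinear forms. A \emph{relation} is a Gram matrix of the zero polynomial. Let $\cR$ be spanned by the symmetric products of two cells that share an $\bx$-group or a $\by$-group. Then $\dim\cR=O(mn(m+n))$. Add the rational points that Lemma~\ref{lem:kill} provides for $\cR$.

Let $U$ be the space of $m\times n$ bilinear forms whose homogeneous components vanish at all the chosen points. Then $U\subseteq\bigoplus_{s,t}U(\bx^s,\by^t)$, and \eqref{eq:dimU} gives
\[
\dim U\ge0.7077\,mn-O\bigl(\sqrt{mn(m+n)}\bigr).
\]
The spaces $U_0$ and $U_3$ are defined over $\Q$. The spaces $U_1$ and $U_2$ are defined over $\Q(\sqrt2)$ and are conjugate.

Consider a relation in $\Sym^2U$ that either is homogeneous of nonzero degree or lies in $\Sym^2U^\flat$. Split it according to the groups of variables involved. By Lemma~\ref{lem:rectangle}, each part that involves four distinct groups is zero. So the relation lies in $\cR$, and the added points force it to vanish. Since every element of $\Gamma$ is its own inverse, we conclude that
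\begin{equation}\label{eq:relations}
\begin{gathered}
\text{every relation in }\Sym^2U\text{ lies in }\textstyle\bigoplus_\chi\Sym^2U_\chi,\\
\text{and }\Sym^2U^\flat\text{ contains no nonzero relation.}
\end{gathered}
\end{equation}

\textbf{The form.}
Let $B$ be the union of rational bases of $U_0$ and $U_3$, and let $B_1$ be a basis of $U_1$ over $\Q(\sqrt2)$. For $\mu\in\Q(\sqrt2)$, define
\[
P_\mu=\sum_{u\in B}u^2+\sum_{u\in B_1}\bigl((\mu u)^2+(\bar\mu\bar u)^2\bigr),\qquad P^\flat=\sum_{u\in B\cup B_1}u^2.
\]
If $\mu u=a+\sqrt2\,b$ with rational bilinear forms $a$ and $b$, then the term in parentheses equals $2a^2+4b^2$. So $P_\mu$ is SOS over $\Q$. Since the pairs $(\mu,\bar\mu)$ are dense in $\R^2$, we can let $(\mu,\bar\mu)\to(1,0)$. Then $P_\mu\to P^\flat$.

\textbf{Lower bound.}
Both forms vanish at the chosen points and at their images under the four sign changes given by the characters of $\Gamma$. So every bilinear form in a real SOS decomposition of either one lies in $U$. By \eqref{eq:relations}, every PSD Gram matrix of $P_\mu$ has the shape
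\[
X=X_0\oplus X_1\oplus X_2\oplus X_3,\qquad X_\chi\in\Sym^2U_\chi.
\]

In $P^\flat$, the square of each cell of degree $2$ has coefficient zero. Hence every PSD Gram matrix of $P^\flat$ lies in $\Sym^2U^\flat$. By \eqref{eq:relations}, there is only one, and it is positive definite on $U^\flat$.

The trace of a Gram matrix is determined by the form, so the matrices $X$ stay bounded as $(\mu,\bar\mu)\to(1,0)$. Each limit point is a PSD Gram matrix of $P^\flat$. We can therefore fix $\mu$ so that $X_0$, $X_1$ and $X_3$ are positive definite for every PSD Gram matrix $X$ of $P_\mu$. If $X$ is rational, then $X_2$ is the conjugate of $X_1$, so it is nonsingular too. Thus $\sos_\Q(P_\mu)\ge\dim U$. The last assertion of the theorem follows from \eqref{eq:real}.
\end{proof}

\begin{remark}
The form $P_\mu$ has real Gram matrices of rank at most $mn/\sqrt2+O(m+n)$. They save squares entirely within the block $X_2$. Since $\ell$ is large, Theorem~\ref{thm:form} says nothing about small sizes such as $5\times4$.
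\end{remark}

\section{Concluding Remarks}

Over $\Q$, the constant $2$ in the Barvinok--Pataki bound has to be replaced by $8/3$. The extremal example uses one real quadratic field, and Theorem~\ref{thm:blocked} shows that no other obstruction costs more to leading order. For biquadratic forms, the limit points of $\BSR_\Q(m,n)/(mn)$ as $\min(m,n)\to\infty$ lie between $0.7077$ and $\sqrt{2/3}=0.8164\ldots$. We do not know whether the limit exists. We also do not know whether the error term $O(D^{1/4})$ in Theorem~\ref{thm:main} can be reduced to $O(1)$.

\end{document}
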